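# Minimum weight design of a plate with a slope constraint is NP-hard

Claude

*Autonomous unpublished manuscript*

A bound on the slope of the thickness guarantees that a feasible plate design problem has a lightest solution, and under a Slater condition the finite element minima converge to its weight. This paper asks what it costs to compute that weight. We fix a clamped circular plate with rigidity proportional to $u^p$, its material, and the bounds on its thickness $u$ and on the slope. The only data left are a finite system of point forces and a limit on the deflection or on the compliance. First we prove that for every rational $p>1$, including the solid plate $p=3$, it is NP-hard to find the minimum weight with an accuracy $\epsilon$ that is inverse polynomial in the size of the data. This is so for forces of one sign and, in the case of the deflection, with the Slater condition satisfied. Next we give a global algorithm whose cost grows as $\exp(C/\epsilon)$. Under the exponential time hypothesis the cost cannot be reduced to $\exp(\epsilon^{-\alpha})$ for a certain $\alpha>0$. In contrast, polynomial time suffices for the clamped beam with a deflection constraint, and for the plate with $p=1$ and a compliance constraint.

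## 1. Setting of the problems

We study the two design problems of E. Casas [3]. Throughout, $0<a<b$, $c>0$, $p\ge1$ and $\nu\in(0,1/2)$ are fixed rational numbers. Units are chosen so that $b=1$ and the rigidity is $u^p$. We put

$$U_{ad}=\{u\in C^{0,1}(\overline\Omega): a\le u\le 1,\ |\nabla u|\le c\},\qquad J(u)=\int_\Omega u\,dx .$$

Both problems have the form

$$(P_\delta)\qquad m(\delta)=\min\{J(u): u\in U_{ad},\ \Phi(u)\le\delta\},$$

with $m(\delta)=+\infty$ if no design is feasible.

### 1.1. Beam

Here $\Omega=(0,1)$, the state $y_u\in H_0^2(\Omega)$ solves $(u^py'')''=f$, and $\Phi(u)=\|y_u\|_\infty$. The case treated in [3] is $p=2$. For the discretization of related problems see C. Kirjner Neto and E. Polak [11].

### 1.2. Plate

Here $\Omega$ is the unit disc. For symmetric matrices and matrix fields we write

$$F\cdot F'=(1-\nu)\operatorname{tr}(FF')+\nu\operatorname{tr}F\operatorname{tr}F',\qquad (F,F')=\int_\Omega F\cdot F'\,dx,$$

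and $|F|$, $\|F\|$ are the corresponding norms. The state $y_u\in H^2_0(\Omega)$ is defined by

$$(u^p\nabla^2y_u,\nabla^2\varphi)=\langle f,\varphi\rangle\qquad\forall\varphi\in H_0^2(\Omega).$$

We allow two constraints:

$$\text{DEFLECTION: }\ \Phi(u)=\|y_u\|_\infty,\qquad\quad \text{COMPLIANCE: }\ \Phi(u)=\langle f,y_u\rangle .$$

Uniformly in $u\in U_{ad}$, the map $f\mapsto y_u$ is bounded from $H^{-2}$ to $H^2_0$ and, the coefficient being Lipschitz, from $H^{-1}$ to $H^3$ (Nečas [14, Chapter 4]). By interpolation, every finite measure $f$ gives

$$\|y_u\|_{H^{8/3}(\Omega)}\le C\|f\|_{M(\Omega)}. \tag{1.1}$$

Here and below, $C$ and the constants in $O(\cdot)$ depend only on $a,c,p,\nu$.

For $p=3$ and the deflection, Casas [3] proved existence, optimality conditions and convergence of the global finite element minima. The last result assumes at a solution $\bar u$ the Slater condition

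$$\exists u_0\in U_{ad}\quad\text{such that}\quad \|y_{\bar u}+Dy_{\bar u}\cdot(u_0-\bar u)\|_\infty<\delta, \tag{1.2}$$

where $Dy_{\bar u}$ is the derivative of $u\mapsto y_u$. See also I. Hlaváček [9]. Slope constraints in compliance design were used by F. Niordson [15], after K.-T. Cheng and N. Olhoff [4] had observed the formation of ribs. J. Petersson and O. Sigmund [16] used them in topology optimization, where $p$ is a penalty exponent.

### 1.3. Approximate solutions and their cost

As noted in [3], the usual algorithms only produce points that satisfy necessary conditions. We want to know whether any efficient algorithm can find the global minimum.

An *instance* consists of rational numbers $\delta>0$, $\epsilon\in(0,1)$ and a load $f=\sum_i f_i\delta_{[x_i]}$, with rational $f_i$ and $x_i\in\Omega$ and with $\sum_i|f_i|\le1$. Here $\delta_{[x]}$ is the Dirac measure at $x$. An *$\epsilon$-value* is a number $\hat m$ with

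$$m(\delta+\epsilon)-\epsilon\le\hat m\le m(\delta-\epsilon)+\epsilon .$$

An *$\epsilon$-solution* of a feasible problem is a $u\in U_{ad}$ with $\Phi(u)\le\delta+\epsilon$ and $J(u)\le m(\delta)+\epsilon$. Its weight is an $\epsilon$-value. *Polynomial time* means polynomial in the length of the instance and in $1/\epsilon$. In this sense the state equation is solved in polynomial time by finite elements.

Hardness is known for trusses with discrete member sizes, see D.F. Yates, A.B. Templeman and T.B. Boffey [18], and for design problems in which the matrix of the state equation is part of the data, see G. Angeris, J. Vučković and S. Boyd [1]. Neither feature is available here. The set $U_{ad}$ is a fixed compact convex set, the operator is fixed, and a combinatorial problem can enter only through the right-hand side of a linear equation. We know of no earlier hardness result for $(P_\delta)$.

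In Section 2 we show that a positive load can prescribe, in a small disc, the sensitivity of the plate to the removal of material. In Section 3 we choose this sensitivity so that the slope constraint itself represents a planar graph. Section 4 contains the main result, Theorem 2. The algorithms are given in Section 5.

## 2. Sensitivity analysis

In Sections 2–4 we consider the plate, with $p>1$. We write $v=1-u$, we denote by $y_1$ the state of the full plate $u\equiv1$, and we put $e=\nabla^2y_1$. Let $\Pi$ be the projection onto $\nabla^2H_0^2(\Omega)$ that is orthogonal for $(\cdot,\cdot)$, and let

$$\mathcal B(F,F')=-\frac{p-1}{2}(F,F')+p\,(F,\Pi F').$$

**LEMMA 1** *For $u\in U_{ad}$ put $\kappa=1-u^p$ and $K=\kappa+\kappa\Pi\kappa+\kappa\Pi\kappa\Pi\kappa+\cdots$. Then $\nabla^2(y_u-y_1)=\Pi Ke$, the operator $K$ is self-adjoint, and*

$$\int_\Omega v|F|^2dx\le(KF,F)\le C\int_\Omega v|F|^2dx, \tag{2.1}$$

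$$\frac1p(KF,F')=\int_\Omega v\,F\cdot F'dx+\mathcal B(vF,vF')+O\big(\|v\|_\infty\|vF\|\,\|vF'\|\big). \tag{2.2}$$

**Proof.** The state equation reads $\nabla^2y_u=e+\Pi\kappa\nabla^2y_u$. Since $0\le\kappa\le1-a^p$, it is solved by a Neumann series. Moreover $K=\kappa^{1/2}(I-\kappa^{1/2}\Pi\kappa^{1/2})^{-1}\kappa^{1/2}$, so $\kappa\le K\le a^{-p}\kappa$. Together with $v\le\kappa\le pv$ this gives (2.1). For (2.2), insert $\kappa=pv-\frac12p(p-1)v^2+O(v^3)$ in the first two terms of the series and bound the others by a geometric sum. □

Our loads will be perturbations of a central force. The function

$$y_*(x)=|x|^2\log|x|+\tfrac12(1-|x|^2)$$

belongs to $H_0^2(\Omega)$ and satisfies $\Delta^2y_*=8\pi\delta_{[0]}$. With $e_r=x/|x|$ and $g_*=2(1-\nu)>1$, its Hessian $\Gamma$ is given by

$$\Gamma=(2\log|x|+1)I+(2e_r\otimes e_r-I),\qquad |\Gamma|^2=g_*+2(1+\nu)(2\log|x|+1)^2 .$$

Thus $|\Gamma|$ is smallest on the circle $|x|=r_*=\exp(-1/2)$. We will work near its point $x_*=r_*(1,1)/\sqrt2$, where

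$$\Gamma(x_*)=N=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad N\cdot\nabla^2\varphi=g_*\partial_1\partial_2\varphi .$$

Using the unitary Fourier transform, define the bounded quadratic form

$$Q(\psi)=\int_{R^2}\Big(-\frac{p-1}2+pg_*\frac{\xi_1^2\xi_2^2}{|\xi|^4}\Big)|\hat\psi(\xi)|^2d\xi,\qquad\psi\in L^2(R^2).$$

The negative values of its symbol express the classical failure of the Legendre condition for solid plates, see Lurie [13].

The field $\Pi(vN)$ is the Hessian of the clamped solution of $\Delta^2\varphi=g_*\partial_1\partial_2v$. The Green function $G$ of $\Delta^2$ differs from the fundamental solution $E(x)=|x|^2\log|x|/(8\pi)$ by a function that is smooth in $\Omega\times\Omega$. Hence, for every $v\in L^2$ supported in $|x-x_*|\le1/4$,

$$\mathcal B(vN,vN)=g_*Q(v)+O(\|v\|_{L^1}^2). \tag{2.3}$$

To keep the removed material near $x_*$ we need a well of sensitivity with a flat bottom and steep walls, produced by a positive load. The next lemma supplies its profile. We denote by $B_r$ the disc of center $0$ and radius $r$.

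**LEMMA 2** *There exist $\gamma\in(0,1/2)$, $\rho\ge2$ and $Y\in C^\infty(R^2)$ such that*

1. *$\Delta^2Y>0$ in $R^2$.*
2. *$\partial_1\partial_2Y$ vanishes in $B_1$, is nonnegative in $B_\rho$, and is at least $|X|^{1-\gamma}/C$ outside $B_\rho$.*
3. *$|\nabla^iY|\le C(1+|X|)^{3-\gamma-i}$ for $i\le3$, and $|\nabla^iY|\le C$ for $i=4,5$.*

**Proof.** Let $h_1(t)=(1+t^2)^{3/2}$, so that $h_1''''=9(1+t^2)^{-5/2}>0$. Let $h_2$ be smooth, even and zero on $[-3,3]$, with $h_2''''$ nonnegative, compactly supported and not identically zero. Then $h_2''$ is nonnegative and grows linearly. Put

$$Y_0(X)=h_1(X_1)+h_2(2X_1+X_2)+h_2(X_1+2X_2).$$

We have $\Delta^2Y_0>0$, and $Y_0$ satisfies the bounds in 3 with $\gamma=0$. The function

$$\partial_1\partial_2Y_0=2h_2''(2X_1+X_2)+2h_2''(X_1+2X_2)$$

is nonnegative, vanishes in $B_1$, and is at least $|X|/C$ for $|X|\ge\rho$ if $\rho$ is large.

Take a smooth $s\ge1$ equal to $1$ in $B_\rho$ and to $|X|/\rho$ outside $B_{2\rho}$, and set

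$$Y=s^{-\gamma}Y_0+\sqrt\gamma\,(s^{3-\gamma}-1).$$

Property 3 follows from the Leibniz formula. We have $Y=Y_0$ in $B_\rho$, and $Y\to Y_0$ in $C^4(\overline B_{2\rho})$ as $\gamma\to0$. So 1 and 2 hold in $\overline B_{2\rho}$ for small $\gamma$. Outside this disc,

$$|\nabla^is^{-\gamma}|\le C\gamma s^{-\gamma}|X|^{-i}\quad(1\le i\le4),\qquad \Delta^2|X|^{3-\gamma}=(3-\gamma)^2(1-\gamma)^2|X|^{-1-\gamma}.$$

Dropping the positive term $s^{-\gamma}\Delta^2Y_0$, we obtain, with $C$ independent of $\gamma$,

$$\Delta^2Y\ge s^{-\gamma}|X|^{-1}(\sqrt\gamma/C-C\gamma),\qquad \partial_1\partial_2Y\ge s^{-\gamma}|X|(1/C-C\sqrt\gamma).$$

It remains to fix $\gamma$ small enough. □

To treat both constraints at once we put

$$\text{DEFLECTION: }\ \eta=\Gamma,\ \lambda=8\pi,\ j=1;\qquad\quad\text{COMPLIANCE: }\ \eta=e,\ \lambda=1,\ j=2 .$$

By Lemma 1, $(Ke,\eta)/\lambda$ is the increase of $y_u(0)$, respectively of $\langle f,y_u\rangle$, with respect to the full plate. We call $g=e\cdot\eta$ the *sensitivity*.

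**LEMMA 3** *Let $\|S\|_{C^5(R^2)}\le M$ with $M\ge1$, let $R>0$ be such that $MR^{\gamma/4}$ is small enough, and put $\mu=R^{3\gamma/4}$. There exist $z\in C^5(\overline\Omega)\cap H_0^2(\Omega)$ and a number $\bar g=g_*+O(\mu)$ such that the load*

$$f=8\pi\delta_{[0]}+\mu\Delta^2z,$$

*for which $y_1=y_*+\mu z$, has the following properties.*

1. *$\Delta^2z\ge0$, $\int_\Omega\Delta^2z\,dx\le C$, $\|z\|_{C^2}\le C$ and $\|z\|_{C^5}\le CR^{-3}$.*
2. *$|y_1(x)|\le y_1(0)-|x|^2/4$ in $\Omega$.*
3. *The function $g(x_*+RX)-\bar g-g_*cR\,S(X)$ is $O(R^{1+\gamma/2})$ in $B_1$, and is at least $-CR^{1+\gamma/2}$ in $B_\rho$.*
4. *$g-\bar g\ge R^{1-\gamma/4}|\Gamma|^2/C$ for $|x-x_*|\ge\rho R$.*

**Proof.** Fix a cutoff $\chi_1$ equal to $1$ in $B_\rho$ and supported in $B_{2\rho}$. Put $\tau=cR^{\gamma/4}/j$ and

$$Z(X)=Y(X)+\tau\chi_1(X)\int_0^{X_1}\!\!\int_0^{X_2}S .$$

The added term has compact support and is $O(\tau M)$ in $C^5$. So $Z$ keeps properties 1 and 3 of Lemma 2, and the lower bound of property 2 outside $B_\rho$. Moreover $\partial_1\partial_2Z\ge\tau S$ in $B_\rho$, with equality in $B_1$.

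Fix a cutoff $\chi_2\ge0$ equal to $1$ in $B_{1/8}$ and supported in $B_{1/4}$. With $X=(x-x_*)/R$, put

$$z_R(x)=\chi_2(x-x_*)R^{3-\gamma}Z(X),\qquad g_R=\Gamma\cdot\nabla^2z_R,\qquad t=R+|x-x_*| .$$

Then $|\nabla^iz_R|\le Ct^{3-\gamma-i}$ for $i\le3$, and the Leibniz formula gives $\Delta^2z_R\ge-C$. For $|x-x_*|\le1/8$,

$$g_R=g_*R^{1-\gamma}\partial_1\partial_2Z(X)+O(t^{2-\gamma}). \tag{2.4}$$

Hence there are constants $C_1$ and $r_1\in(0,1/8)$ such that $|g_R|\le C_1$ in $\Omega$ and $g_R\ge t^{1-\gamma}/C$ for $\rho R\le|x-x_*|\le r_1$.

Let $d=|x|-r_*$. Fix a smooth $\zeta\ge0$ supported in $1/4<|x|<1$, with $\zeta(x_*)=0$ and with $\zeta\ge C_1+1$ at the points where $d=0$ and $|x-x_*|\ge r_1/2$. Define

$$z_0=\zeta d^2+C_2(1-|x|^2)^2,\qquad z=z_0+z_R .$$

Since $\Delta^2(1-|x|^2)^2=64$, a large constant $C_2$ makes $\Delta^2z\ge0$, and $\int_\Omega\Delta^2z\,dx=64\pi C_2$. Note that $z_0$ does not depend on $R$ or $S$. This proves 1.

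Property 2 follows for small $\mu$ from $0\le y_*\le\frac12-\frac12|x|^2$, because $z$ is bounded and equals $C_2(1-|x|^2)^2$ in $B_{1/4}$.

Put $H_*=\nabla^2z_0(x_*)$ and

$$\bar g=g_*+j\mu\,N\cdot H_*+(j-1)\mu^2|H_*|^2,\qquad g_0=\Gamma\cdot\nabla^2z_0-N\cdot H_* .$$

We have $e=\Gamma+\mu\nabla^2z$, $\eta=\Gamma+(j-1)\mu\nabla^2z$ and $|\nabla^2z-H_*|\le Ct^{1-\gamma}$. Therefore

$$g-\bar g=(|\Gamma|^2-g_*)+j\mu(g_0+g_R)+O(\mu^2t^{1-\gamma}). \tag{2.5}$$

For $X\in B_\rho$ we have $|\Gamma|^2-g_*=O(R^2)$, $g_0=O(R)$ and $\mu^2t^{1-\gamma}=O(R^{1+\gamma/2})$. Since $j\mu R^{1-\gamma}\tau=cR$, property 3 follows from (2.4) and (2.5).

On the circle $d=0$ the radial part of $z_0$ contributes nothing to $g_0$, and $\nabla^2(\zeta d^2)=2\zeta e_r\otimes e_r$. So $g_0=g_*\zeta$ there. Let $|d|\le d_0\le r_1/2$ and $|x-x_*|\ge\rho R$. We compare $x$ with its radial projection on the circle, treating separately $|x-x_*|\le r_1$ and $|x-x_*|\ge r_1$. In both cases

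$$g_0+g_R\ge t^{1-\gamma}/C-C|d| .$$

As $|d|\le t$, we have $|d|\le d_0^\gamma t^{1-\gamma}$, so the last term is absorbed if the constant $d_0$ is small. Then (2.5) gives $g-\bar g\ge\mu R^{1-\gamma}/C$, which is 4 in this annulus, where $\Gamma$ is bounded. For $|d|\ge d_0$ we have $|\Gamma|^2-g_*\ge|\Gamma|^2/C$, while the other terms of (2.5) are $O(\mu|\Gamma|)$. This completes the proof of 4. □

## 3. A model problem

At the scale $R$, the formulas (2.2) and (2.3) lead to the functional

$$\mathcal E(\psi)=\int S\psi\,dX+Q(\psi).$$

Let $\mathcal L_r$ be the set of nonnegative functions on $B_r$ with Lipschitz constant at most one, extended by zero to $R^2$.

We use two known results. It is NP-complete to decide whether a cubic planar graph has an independent set of $k$ vertices (Garey and Johnson [7, problem GT20]). Such a graph can be drawn without crossings, in polynomial time, on a square lattice of polynomial size, with the edges as lattice paths (Tamassia and Tollis [17]). Adding disjoint copies of $K_4$, we may suppose that the number of vertices exceeds any given constant. F. Barahona [2] started from the same graph problem for planar spin systems. Here the spins and their connections have to be made out of a Lipschitz function.

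**THEOREM 1** *To every cubic planar graph with $n$ vertices, $n$ large, and every integer $1\le k\le n$, we can associate a function $S$, numbers $T$, $V>0$, $\beta>0$, and an integer $M$, with*

$$n\le M\le n^C,\qquad \|S\|_{C^5(R^2)},\ |T|,\ V,\ 1/V,\ 1/\beta\le M,$$

*in such a way that:*

1. *If the graph has an independent set of $k$ vertices, then some $\psi\in\mathcal L_\rho$ supported in $B_1$ satisfies $\int\psi=V$ and $\mathcal E(\psi)\le T-\beta$.*
2. *If some $\psi\in\mathcal L_\rho$ satisfies $|\int\psi-V|\le\beta$ and $\mathcal E(\psi)\le T+\beta$, then the graph has an independent set of $k$ vertices.*

*These numbers, and the values of $S$ and of its derivatives up to order five, can be computed with error $\epsilon$ in time polynomial in $n$ and $1/\epsilon$.*

**Proof.** It suffices to carry out the construction with $B_L$ and $B_{\rho L}$ in place of $B_1$ and $B_\rho$, where $n\le L\le n^C$. Indeed, replacing $\psi$ and $S$ by $\psi(LX)/L$ and $S(LX)/L$ divides $\int\psi$ by $L^3$ and $\mathcal E$ by $L^4$.

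*Step 1. Two rectangles.* The multiplier $\xi_1^2\xi_2^2/|\xi|^4$ is the convolution with $\partial_1^2\partial_2^2E$. Away from the origin, in polar coordinates,

$$\partial_1^2\partial_2^2E=-\frac{\cos4\theta}{4\pi|X|^2}. \tag{3.1}$$

Let $P=[-l,0]\times[-1,0]$. The distribution $\partial_1\partial_21_P$ is an alternating sum of Dirac masses at the four corners. Summing the corresponding values of $E$, we get

$$q_0:=Q(1_P)=-\frac{p-1}2\,l+\frac{pg_*}{4\pi}\big[(l^2+1)\log(l^2+1)-l^2\log l^2\big].$$

The bracket grows only logarithmically. Since $p>1$, we can fix an integer $l\ge1$ such that $q_0<0$.

Let $P'=P+(3l,3l)$. The vectors from $P$ to $P'$ lie in $[2l,4l]^2$, where $\cos4\theta<0$. By (3.1), the bilinear form of $Q$ satisfies $q_1:=Q(1_P,1_{P'})>0$.

*Step 2. The layout.* Enlarge the lattice drawing by the factor $2n^2$. On each edge choose the midpoint $X_0$ of one of its segments of length $2n^2$. Delete the open piece of length $3l$ that starts at $X_0$ and goes to the right or upwards. Join the far end of this piece to $X_0+(3l,3l)$ by a straight segment. Finally add the rectangles $X_0+P$ and $X_0+P'$, which we call *pads*.

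Each edge is now cut into two halves, and each half carries one pad. So every vertex $i$ belongs to a connected set $\Sigma_i$ made of segments of the integer lattice and three pads. Different sets $\Sigma_i$ are at distance at least one. Choose an integer $L$, $n\le L\le n^C$, such that all of them lie in $B_{L/3}$.

For $t\in[0,1]^n$ let $\chi_t$ be equal to $t_i$ on the pads of $\Sigma_i$ and to zero elsewhere. Pads of different edges are at distance at least $n^2/2$. Summing over the edges $i\sim i'$, we obtain from (3.1)

$$Q(\chi_t)=3q_0\sum_it_i^2+2q_1\sum_{i\sim i'}t_it_{i'}+O(n^{-2}).$$

Put $w=L^{-6}$. Since $Q$ is bounded on $L^2$ and $\|\chi_t\|_{L^2}\le C\sqrt n$, the estimate

$$\|\psi/w-\chi_t\|_{L^1}+\|\psi/w-\chi_t\|_{L^2}^2\le CL^2w \tag{3.2}$$

implies

$$\frac1w\int\psi=3l\sum_it_i+O(1/n),\qquad \frac{Q(\psi)}{w^2}=3q_0\sum_it_i^2+2q_1\sum_{i\sim i'}t_it_{i'}+O(1/n). \tag{3.3}$$

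*Step 3. The function $S$.* Let $A_i$ and $A_i'$ be the closed neighborhoods of $\Sigma_i$ of radii $w$ and $2w$ in the maximum norm, and let $A$ and $A'$ be their unions. The part of $A'$ outside the pads has area $O(L^2w)$.

These sets are unions of cells of the grid of mesh $w^2$. Let $\phi$ be the distance to the lines of this grid in $A$, and zero elsewhere. Then $0\le\phi\le w^2/2$, and $|\nabla\phi|=1$ almost everywhere in $A$. Put

$$\sigma(X)=\sigma_0(X/w^2),\qquad \sigma_0(X)=\big[\sin\pi X_1\,\sin\pi X_2\,\sin\pi(X_1+X_2)\,\sin\pi(X_1-X_2)\big]^8,$$

$$S=H\big[\operatorname{div}(\sigma\nabla\phi)+\sigma1_{R^2\setminus A'}\big],$$

where $H$ is a fixed power of $L$, chosen in Step 5. The first term is suggested by the Monge–Kantorovich equation, in which a transport density determines the gradient of a Lipschitz potential (Evans and Gangbo [6]).

The function $\sigma$ vanishes to order eight on every line across which $\nabla\phi$ or $1_{A'}$ jumps. Hence $S\in C^5$, with norm at most $HL^C$. Let $O=B_{\rho L}\setminus A'$. For $\psi\in\mathcal L_{\rho L}$, an integration by parts gives

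$$\int S\psi=\int S\phi+H\Lambda(\psi),\qquad \Lambda(\psi)=\int_A\sigma(1-\nabla\phi\cdot\nabla\psi)+\int_O\sigma\psi\ \ge0 .$$

We define

$$V=\int\phi+3lkw,\qquad T=\int S\phi+w^2(3q_0k+q_1),\qquad\beta=\tfrac12q_1w^2 .$$

The bounds by a suitable $M$ and the assertion on computability follow from these explicit formulas.

*Step 4. Proof of 1.* Let $I$ be an independent set of $k$ vertices, and take

$$\psi=\phi+\vartheta\sum_{i\in I}\big(w-\operatorname{dist}(\cdot,A_i)\big)^+ .$$

The integral of the sum lies between $3lkw$ and $3lkw+CL^2w^2$. So $\int\psi=V$ for some $\vartheta\in[1-CL^2w,1]$. At almost every point at most one of the terms has a nonzero gradient, so $\psi\in\mathcal L_{\rho L}$. It is supported in $A'\subset B_L$, and $\Lambda(\psi)=0$. It satisfies (3.2) with $t$ the indicator of $I$. By (3.3),

$$\mathcal E(\psi)=\int S\phi+w^2\big(3q_0k+O(1/n)\big)\le T-\beta .$$

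*Step 5. Proof of 2.* Now $\int\psi\le V+\beta\le1$, so the Lipschitz bound gives $\psi\le C$ and $|Q(\psi)|\le C$. From $\mathcal E(\psi)\le T+\beta$ we deduce

$$\Lambda(\psi)\le C/H,\qquad Q(\psi)\le w^2\big(3q_0k+\tfrac32q_1\big). \tag{3.4}$$

The periodic function $\sigma_0^{-1/64}$ is a product of four functions of $L^4_{loc}$, so it is locally integrable. For $0\le F\le C$, Hölder's inequality gives

$$\int_{B_{\rho L}}F\le\Big(\int_{B_{\rho L}}\sigma F\Big)^{1/65}\Big(\int_{B_{\rho L}}\sigma^{-1/64}F\Big)^{64/65}\le CL^2\Big(\int_{B_{\rho L}}\sigma F\Big)^{1/65}.$$

In $A$ we have $|\nabla\psi-\nabla\phi|^2\le2(1-\nabla\phi\cdot\nabla\psi)\le4$. Consequently

$$\int_A|\nabla(\psi-\phi)|^4+\int_O\psi\le CL^2H^{-1/65}.$$

Each $A_i$ is a connected union of at most $CL^2w^{-4}$ closed cells. By Morrey's inequality on each cell, the oscillation of $\psi-\phi$ on $A_i$ is at most $CL^2w^{-4}(L^2H^{-1/65})^{1/4}$. Also, every point of $O$ is the vertex of a quarter disc of radius $w^2/2$ contained in $\overline O$. So if $\psi>w^2$ at such a point, then $\int_O\psi\ge w^6/C$. We choose $H$ as a fixed power of $L$ large enough to ensure

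$$\operatorname{osc}_{A_i}(\psi-\phi)\le w^2\quad\text{for all }i,\qquad\psi\le w^2\ \text{ in }O .$$

A rightmost point of $A_i$ is at distance $w$ from $O$, so $0\le\psi\le w+w^2$ at that point. Hence there is $t_i\in[0,1]$ with $|\psi-wt_i|\le3w^2$ on $A_i$. In particular $\psi\le3w$ on $A'$. This proves (3.2).

The first formula of (3.3) now gives $\sum_it_i=k+O(1/n)$. The second, together with (3.4) and $q_0t_i^2\ge q_0t_i$, gives $\sum_{i\sim i'}t_it_{i'}\le\frac34+O(1/n)$. Therefore

$$\sum_it_i-\sum_{i\sim i'}t_it_{i'}>k-1 .$$

The left-hand side is affine in each variable, so the same inequality holds at some $t\in\{0,1\}^n$. From the corresponding set of vertices delete one end of every edge that it contains. An independent set of at least $k$ vertices remains. □

## 4. Hardness of the plate problem

**THEOREM 2** *Consider the clamped circular plate with $p>1$ and either of the two constraints. From a cubic planar graph and an integer $k$ one can compute, in time polynomial in the number $n$ of vertices, an instance $(f,\delta,\epsilon)$ with $1/\epsilon\le n^C$ and a rational number $W$ such that:*

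1. *If the graph has an independent set of $k$ vertices, then $m(\delta-\epsilon)<W-\epsilon$. Otherwise $m(\delta+\epsilon)>W+\epsilon$.*
2. *All the forces are positive, and the full plate satisfies $\Phi(1)<\delta-\epsilon$.*
3. *In the case of the deflection, (1.2) holds with $u_0\equiv1$ at every feasible design.*

*Consequently no polynomial time algorithm computes $\epsilon$-values, even on the instances satisfying 2 and 3, unless $\mathrm P=\mathrm{NP}$.*

**Proof.** Take $S,T,V,\beta,M$ from Theorem 1, and let $R=M^{-s}$ for a fixed integer $s\ge48/\gamma$. Then

$$M^3R^{\gamma/8}\le\beta/M^2, \tag{4.1}$$

and Lemma 3 applies for large $n$. We first work with the load of that lemma and with the real numbers

$$W_0=\pi-cR^3V,\qquad \delta_0=\Phi(1)+\frac p\lambda\big(\bar g\,cR^3V+g_*c^2R^4T\big).$$

Note that $\delta_0-\Phi(1)\ge R^3/(CM)$. In the case of the deflection $\Phi(1)=y_1(0)$, by Lemma 3. Hence in both cases

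$$\lambda(\Phi(u)-\Phi(1))\ge(Ke,\eta)\qquad\forall u\in U_{ad}, \tag{4.2}$$

with equality for the compliance. We also have $e=\Gamma+O(\mu)$ and $\eta=\Gamma+O(\mu)$ in $\Omega$. In the disc $\omega=x_*+RB_\rho$ both are equal to $N+O(\mu)$.

*Step 1. An independent set gives a light plate.* Let $\psi$ be as in the first part of Theorem 1, and put $v(x)=cR\,\psi((x-x_*)/R)$. Then $u=1-v\in U_{ad}$ and $J(u)=W_0$. Since $\psi\le1$, we obtain from (2.2), (2.3) and Lemma 3

$$\frac1p(Ke,\eta)=\bar g\,cR^3V+g_*c^2R^4\mathcal E(\psi)+O(R^{4+\gamma/2}).$$

For the deflection we must also control the displacement of the maximum. The field $Ke$ is supported in $\omega$ and $\|Ke\|\le CR^2$, so $\|Ke\|_{L^1}\le CR^3$. By Lemma 1,

$$(y_u-y_1)(x)=(Ke,\nabla^2G(x,\cdot)).$$

Thus $\|y_u-y_1\|_\infty\le CR^2$. Since $G$ is smooth off the diagonal, we also have $|\nabla(y_u-y_1)|\le CR^3$ in $B_{1/4}$. Property 2 of Lemma 3 now shows that $|y_u|$ attains its maximum in $B_{1/4}$, where $y_u>0$, and that

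$$\|y_u\|_\infty\le y_u(0)+\max_x\big(CR^3|x|-|x|^2/4\big)\le y_u(0)+CR^6 .$$

Using $\mathcal E(\psi)\le T-\beta$ and (4.1), we conclude for both constraints that

$$J(u)=W_0,\qquad\Phi(u)\le\delta_0-R^5. \tag{4.3}$$

*Step 2. All feasible designs are close to the full plate.* Let $u\in U_{ad}$ be any design with $\Phi(u)\le\delta_0+R^5$. Since $|\Gamma|\ge1$, (2.1) gives $(KF,F)\le C\mu^2(K\Gamma,\Gamma)$ for $F=e-\Gamma$ and for $F=\eta-\Gamma$. The Cauchy–Schwarz inequality for $K$ then gives

$$(Ke,\eta)\ge(1-C\mu)(K\Gamma,\Gamma)\ge\frac12\int_\Omega v|\Gamma|^2dx .$$

The slope constraint implies $\|v\|_\infty^3\le C\int_\Omega v\,dx$. So (4.2) yields

$$\int_\Omega v|\Gamma|^2dx\le CMR^3,\qquad\|v\|_\infty\le CMR,\qquad\|v\Gamma\|\le CMR^2. \tag{4.4}$$

*Step 3. A light plate gives an independent set.* Suppose that $u\in U_{ad}$ satisfies

$$J(u)\le W_0+R^5,\qquad\Phi(u)\le\delta_0+R^5. \tag{4.5}$$

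Define $\psi\in\mathcal L_\rho$ by $\psi(X)=v(x_*+RX)/(cR)$ in $B_\rho$, and put $I_0=\int_{\Omega\setminus\omega}v|\Gamma|^2dx$. We insert (2.2) in (4.2), and use (4.4) and properties 3 and 4 of Lemma 3. The result is

$$\bar g\Big(\int_\Omega v\,dx-cR^3V\Big)+\frac{R^{1-\gamma/4}}{C}I_0+g_*c^2R^4\int S\psi+\mathcal B(ve,v\eta)\le g_*c^2R^4T+CM^3R^{4+\gamma/2}. \tag{4.6}$$

The first term is at least $-CR^5$ by (4.5), and the second is nonnegative. All the others are $O(M^2R^4)$. Hence

$$\Big|\int_\Omega v\,dx-cR^3V\Big|\le CM^2R^4,\qquad I_0\le CM^2R^{3+\gamma/4}.$$

It follows that $|\int\psi-V|\le CM^2R^{\gamma/4}\le\beta$, and that

$$\|1_{\Omega\setminus\omega}\,v\Gamma\|^2\le\|v\|_\infty I_0\le CM^3R^{4+\gamma/4}.$$

In $\mathcal B(ve,v\eta)$ we replace first $v$ by $v1_\omega$, and then $e$ and $\eta$ by $N$. The errors are $O(M^3R^{4+\gamma/8})$ and $O(\mu M^2R^4)$. So (2.3) gives

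$$\mathcal B(ve,v\eta)=g_*c^2R^4Q(\psi)+O(M^3R^{4+\gamma/8}).$$

Returning to (4.6) we find $\mathcal E(\psi)\le T+CM^3R^{\gamma/8}\le T+\beta$. By Theorem 1, the graph has an independent set of $k$ vertices.

*Step 4. The Slater condition.* Let $u$ be as in Step 2, and put $y(t)=y_{1-tv}$ for $t\in[0,1]$. With $u_0\equiv1$, the function in (1.2) is $y(1)-y'(1)$.

Differentiate twice with respect to $t$ the series that defines $K$. Its first term becomes the multiplication by a function $O(v^2)$. Every other term begins and ends with the multiplication by a function $O(v)$, and the differentiated series converges. Therefore

$$|y''(t)(x)|\le C\|ve\|\,\|v\nabla^2G(x,\cdot)\|\le C\|ve\|\,\|v\|_{L^4}\le CM^2R^{7/2},$$

where we used (1.1), the inclusion $H^{8/3}\subset W^{2,4}$ and (4.4). By Taylor's formula,

$$\|y(1)-y'(1)\|_\infty\le\Phi(1)+CM^2R^{7/2}\le\delta_0-R^5. \tag{4.7}$$

*Step 5. Rational point forces.* The fixed constants and cutoffs of Section 2 can be taken rational, respectively built from the function $\exp(-1/t)$. Then $\Delta^2z$, $\delta_0$ and $W_0$ can be computed by quadrature, in polynomial time, to any inverse polynomial accuracy.

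Replace the density $\mu\Delta^2z$ by point forces on a grid of mesh $h$. Since $\|z\|_{C^5}\le CR^{-3}$ and $H^2\subset C^{0,1/2}$, the load changes by at most $CR^{-3}h^{1/2}$ in $H^{-2}$. Take $h=R^{18}$. Round all the forces to nonnegative rationals with total error at most $R^6$, and discard those that vanish. Uniformly in $u$, the value $\Phi(u)$ and the left-hand side of (4.7) change by $O(R^6)$, which is less than $R^5/10$.

Choose rationals $\delta$ and $W$ within $R^5/10$ of $\delta_0$ and of $W_0+R^5/2$. By (4.3), Step 3 and (4.7), assertions 1–3 hold for every $\epsilon\le R^5/4$. The total force is $8\pi+O(\mu)<32$. We divide the load by $32$, divide $\delta$ by $32$ or by $32^2$ according to the constraint, and take $\epsilon=R^5/4096$.

Finally, by assertion 1, an $\epsilon$-value is smaller than $W$ exactly when the graph has an independent set of $k$ vertices. □

**REMARKS 1**

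1. *The exponential time hypothesis [10] excludes algorithms of cost $2^{o(q)}$ for 3-SAT with $q$ variables. Composing the reductions gives instances with $1/\epsilon\le q^C$. So, under this hypothesis, there is $\alpha>0$ such that $\epsilon$-values cannot be computed in time $\exp(\epsilon^{-\alpha})$ times a polynomial.*

2. *The theorem also limits what sufficient optimality conditions can do. Suppose that $m(\delta)\ge W$ could be certified, with a certificate verifiable in polynomial time, whenever $m(\delta+\epsilon)>W+\epsilon$. This would certify the absence of independent sets, and so it would imply $\mathrm{NP}=\mathrm{coNP}$.*

3. *The result concerns the worst case. In the instances constructed the load is close to a central force and $\delta$ is close to $\Phi(1)$. Nothing is asserted about any single load, such as a uniform pressure.*

## 5. Numerical approximation

We now show what global algorithms can achieve. The tools are standard: dynamic programming, convex programming, and the count of Lipschitz functions due to Kolmogorov and Tikhomirov [12]. In each proof it is enough to produce a $C\epsilon$-solution.

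### 5.1. Beam

**THEOREM 3** *For every fixed $p\ge1$, an $\epsilon$-solution of a feasible beam problem can be computed in polynomial time.*

**Proof.** Put $M_f(x)=\sum_if_i(x-x_i)^+$. For $r\in R^2$ let $y_{u,r}$ solve

$$y''=u^{-p}(M_f+r_0+r_1x),\qquad y(0)=y'(0)=0 .$$

The map $r\mapsto(y'(1),y'(1)-y(1))$ is affine. Its matrix is the Gram matrix of $1$ and $x$ for the weight $u^{-p}$, whose inverse is bounded uniformly in $u$. Hence $y_u=y_{u,r}$ for some $|r|\le C$, and for every $r$

$$\|y_{u,r}-y_u\|_\infty\le C\big(|y_{u,r}(1)|+|y_{u,r}'(1)|\big). \tag{5.1}$$

Take a uniform partition of mesh $h$ comparable to $\epsilon$. Consider the piecewise affine designs of $U_{ad}$ with nodal values in $a+chZ$. Every $u\in U_{ad}$ is within $Ch$ of one of them, as we see by rounding its nodal values down.

For each $r\in hZ^2$ with $|r|\le C$, integrate the equation by Euler's method, rounding to multiples of $h^2$ at every step. The right-hand side is uniformly Lipschitz, so the error is $O(h)$. The triples $(u_i,y_i,y_i')$ take polynomially many values, and a design is a path through them whose cost $J$ is additive.

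We find a shortest path subject to $|y_i|\le\delta+Ch$ at all the nodes and $|y_i|+|y_i'|\le Ch$ at the last one, and then take the best $r$. The rounded optimal design gives an admissible path. By (5.1), every admissible path gives a design with $\Phi\le\delta+Ch$. □

### 5.2. Plate

**THEOREM 4** *For the circular plate with $p\ge1$ and either constraint, an $\epsilon$-solution of a feasible problem can be computed in time $\exp(C/\epsilon)$ times a polynomial in the length of the instance. For $p=1$ and the compliance, it can be computed in polynomial time.*

**Proof.** Divide $[-1,1]^2$ into squares of side $h$ comparable to $\epsilon^6$, with centers $\xi_i$. Let $U_h$ be the polytope of functions that are constant on each square and satisfy

$$a\le u_i\le1,\qquad|u_i-u_{i'}|\le c\,d_{ii'},$$

where $d_{ii'}$ is rational and $0\le d_{ii'}-|\xi_i-\xi_{i'}|\le h$. Sampling a Lipschitz extension shows that each element of $U_{ad}$ is within $Ch$ of $U_h$ in $L^\infty(\Omega)$. Conversely, each element of $U_h$ is within $Ch$ of

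$$\min\big\{1,\ \min_i(u_i+c|x-\xi_i|)\big\}\in U_{ad}. \tag{5.2}$$

Let $y_u^h$ be the Galerkin approximation of $y_u$ by $C^1$ piecewise bicubic functions that vanish outside the squares contained in $\Omega$. For $u\in U_{ad}$, (1.1) shows that $y_u$, extended by zero, is bounded in $H^{7/3}(R^2)$. Contract it by the factor $1-\sqrt h$ and mollify it at the scale $\sqrt h/4$. This changes it by $O(h^{1/6})$ in $H^2$ and gives a function whose $H^4$ norm is $O(1/h)$. Interpolation and Céa's lemma (Ciarlet [5]) then give

$$\|y_u-y_u^h\|_{H^2}\le Ch^{1/6}\le C\epsilon .$$

Moreover, on the set $a\le u\le1$, the first two derivatives of $u\mapsto y^h_u$ from $L^\infty$ to $H^2$ are bounded independently of $h$.

Let $\Phi_h(u)$ be the largest nodal value of $|y_u^h|$, or $\langle f,y_u^h\rangle$, according to the constraint. Let $J_h$ be the integral over the squares contained in $\Omega$. On corresponding elements of $U_h$ and $U_{ad}$, these functionals differ from $\Phi$ and $J$ by $O(\epsilon)$.

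Take a coarse grid of mesh $s$ comparable to $\sqrt\epsilon$, and prescribe at each of its points an interval $[qs,(q+1)s]$, $q\in Z$, for the value of $u$. The integers at neighboring points can differ only by a bounded amount. In this way $U_h$ is covered by $\exp(C/\epsilon)$ polytopes of diameter $O(\sqrt\epsilon)$ in $L^\infty$.

In each nonempty polytope choose a point and linearize $u\mapsto y_u^h$ there. The error is $O(\epsilon)$, also after rounding the coefficients. Minimizing $J_h$ under the linearized constraint, with the bound $\delta+C\epsilon$, is a linear program of polynomial size. The sampled optimal design is feasible for one of these programs, and every feasible point of any of them has $\Phi_h\le\delta+C\epsilon$. So the best solution found, transformed by (5.2), is a $C\epsilon$-solution.

For $p=1$ the compliance

$$\Phi_h(u)=\max_{\varphi}\big\{2\langle f,\varphi\rangle-(u\nabla^2\varphi,\nabla^2\varphi)\big\},$$

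with $\varphi$ in the Galerkin space, is convex in $u$. Its value and gradient are obtained from a linear system. For each multiple $W$ of $\epsilon$ in $[0,5]$, minimize $\max\{J_h-W,\Phi_h-\delta\}$ over $U_h$ with accuracy $\epsilon$ by the ellipsoid method [8]. The smallest $W$ for which the result is at most $C\epsilon$ provides a $C\epsilon$-solution. □

**REMARKS 2**

1. *If $\mathrm P\ne\mathrm{NP}$, Theorems 2–4 locate two thresholds. Of the two problems of [3], the beam can be solved in polynomial time and the plate cannot. For the compliance of the plate and $p\ge1$, polynomial time is possible exactly when $p=1$.*

2. *The exponent $\alpha$ given by our reduction is small, and we have not determined the true exponent between $\alpha$ and $1$. The case $p=1$ with the deflection constraint is also left open.*
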